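# How much censoring can least squares density estimation on the circle tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conanec, Lacour and Pham Ngoc proved that a trigonometric least squares estimator of a censored circular density attains the minimax rate $n^{-2\beta/(2\beta+1)}$ when the probability $\sigma(x)$ of seeing the point $x$ is bounded below. We study how far this assumption can be relaxed for their estimator, over Sobolev classes with $\beta>1/2$. For every censoring law, a deterministic dimension can give this rate only if $\sigma$ is a Muckenhoupt $A_2$ weight. This condition is also sufficient under a regularity assumption on the zeros of $\sigma$. If $\sigma$ tends to zero on just one side of a point, not even an oracle choice of the dimension gives the rate, although the rate remains minimax whenever $1/\sigma$ is integrable. For a single regular zero with orders $a\ge b$ on its two sides, we find the exact exponent of the risk. The estimator loses $\gamma/2$ derivatives, provided $2\beta>1+\gamma$. Here $\gamma=a-\min(b,1)$ for the best deterministic dimension, and $\gamma=a-\min(b,2)$ for the best, possibly randomized, selection rule.

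## 1. Introduction

Times of day, orientations and other circular variables are often recorded by devices that watch only part of the circle. In the model of Jammalamadaka & Mangalam (2009), an angle is observed when it falls in a random arc, called the window. Otherwise only the arc is known. We write $\sigma(x)$ for the probability that the window contains $x$.

Conanec (2025) estimated the density in this model by a quotient. Conanec, Lacour & Pham Ngoc (2025), hereafter CLP, replaced the quotient by a least squares fit on trigonometric polynomials. They proved that this fit is minimax and adaptive over Sobolev classes when $\inf\sigma>0$. Their rate cannot be improved, so the natural question concerns the assumption. It fails, for instance, whenever all windows close at the same point.

Vanishing weights are well studied in regression. Gaïffas (2005) obtained pointwise rates for a degenerate design. Chesneau (2007) and Antoniadis, Pensky & Sapatinas (2014) obtained global rates, which for Sobolev classes are the usual ones when the inverse design density is integrable. These works use localized estimators. Amortila, Cao & Krishnamurthy (2024) showed, with a class of two functions, that least squares can amplify an approximation error under covariate shift.

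In approximation theory, weighted bounds for orthogonal expansions go back to Pollard (1948) and Muckenhoupt (1969) for Jacobi weights. Guadalupe, Pérez, Ruiz & Varona (1991) treat generalized Jacobi weights, and Máté, Nevai & Totik (1986) give necessary integrability conditions. Alexis, Aptekarev & Denisov (2019) study orthogonal polynomials for $A_2$ weights on the circle.

This paper locates the limits of the estimator of CLP. For $\beta>1/2$ we prove the following.

* With a deterministic dimension, the rate $n^{-2\beta/(2\beta+1)}$ requires $\sigma\in A_2$, whatever the censoring law. Under Assumption (B) below, which covers every law considered by CLP, the condition is also sufficient.
* A one-sided zero of $\sigma$, however mild, rules out this rate for every way of selecting the dimension.
* At a regular power zero, and above an explicit smoothness threshold, we determine the exponent of the risk for deterministic and for arbitrary selection.

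The last result has two unexpected consequences. Enlarging every window can slow the estimator by a power of $n$. Drawing the dimension at random, without looking at the data, can improve its maximal risk by a power of $n$.

Operator norm estimates do not suffice for the lower bounds on arbitrary selection, because the unfavourable density changes with the dimension. We construct one density that is unfavourable for all dimensions at once. These lower bounds concern the estimators of CLP. They do not apply to all estimators, and we compare them with the minimax risk.

Section 2 sets up the model. Section 3 contains the lower bounds that need no regularity of $\sigma$. Section 4 gives the upper bound and the exact exponents. Section 5 discusses examples, and Section 6 contains the proofs.

## 2. Definition of the model

### 2.1. The censoring model and the estimator

Let $\mathbb S^1=\mathbb R/2\pi\mathbb Z$, and let $[l,u]$ be the anticlockwise arc from $l$ to $u$. The triplets $(X_i,L_i,U_i)$, $i\le n$, are i.i.d. The angle $X$ has density $f$ and is independent of $(L,U)$, and $L\ne U$ a.s. We observe $(L_i,U_i)$ and $\Delta_i=\mathbf 1\{X_i\in[L_i,U_i]\}$, and we observe $X_i$ if $\Delta_i=1$. Set
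$$\sigma(x)=\mathbb P(x\in[L,U]),\qquad \hat\sigma(x)=\frac1n\sum_{i=1}^n\mathbf 1\{x\in[L_i,U_i]\},\qquad \bar\sigma=\frac1{2\pi}\int\sigma>0 .$$

Let $(\varphi_j)_{j\ge0}$ be the real orthonormal trigonometric basis. The space $S_m$ of trigonometric polynomials of degree at most $m$ has dimension $D_m=2m+1$, and $f_m$ is the orthogonal projection of $f$ on $S_m$. For $m\in\mathcal M_n=\{1,\dots,\lfloor n/2\rfloor-1\}$, the estimator of CLP is
$$\tilde f_m=\mathring f_m\,\mathbf 1\{\|\mathring f_m\|_2\le n\},\qquad \mathring f_m=\operatorname*{argmin}_{t\in S_m}\Big\{\int t^2\hat\sigma-\frac2n\sum_{i=1}^n\Delta_it(X_i)\Big\}.$$
The minimizer is a.s. unique, because a nonzero trigonometric polynomial cannot vanish on an arc.

### 2.2. Risks

Throughout, $\beta>1/2$ and $R>0$ are fixed. Put
$$|g|_\beta^2=\sum_{k\ge1}(2\pi k)^{2\beta}\big(\langle g,\varphi_{2k-1}\rangle^2+\langle g,\varphi_{2k}\rangle^2\big).$$
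Let $\mathcal F$ be the set of densities with $|f|_\beta<R$. These are the densities in the class $W(\beta,R)$ of CLP, and they are uniformly bounded. For a fixed censoring law, define
$$\mathcal R_n^{\rm det}=\min_{m\in\mathcal M_n}\sup_{f\in\mathcal F}\mathbb E\|\tilde f_m-f\|_2^2,\qquad \mathcal R_n^{\rm sel}=\inf_{\hat m}\sup_{f\in\mathcal F}\mathbb E\|\tilde f_{\hat m}-f\|_2^2,$$
$$\mathcal R_n^{\rm or}=\sup_{f\in\mathcal F}\mathbb E\min_{m\in\mathcal M_n}\|\tilde f_m-f\|_2^2 .$$
The infimum is over all data-driven, possibly randomized, rules with values in $\mathcal M_n$. Thus $\mathcal R_n^{\rm or}\le\mathcal R_n^{\rm sel}\le\mathcal R_n^{\rm det}$, and a lower bound on the oracle risk $\mathcal R_n^{\rm or}$ applies to every penalty.

We write $\mathcal R_n^*$ for the minimax risk over all estimators, and
$$\omega_n=n^{-2\beta/(2\beta+1)} .$$
Theorem 3.1 of CLP states that $\liminf\mathcal R_n^*/\omega_n>0$ for every censoring law.

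### 2.3. Assumptions on the censoring

The upper bounds of CLP use the following condition.

*Assumption* (A): $\sigma\ge\sigma_0$ on $\mathbb S^1$ for some $\sigma_0>0$.

The Muckenhoupt characteristic of $\sigma$ is
$$[\sigma]=\sup_{I\text{ arc}}\Big(\frac1{|I|}\int_I\sigma\Big)\Big(\frac1{|I|}\int_I\frac1\sigma\Big),$$
with $[\sigma]=\infty$ if $1/\sigma$ is not integrable. We write $\sigma\in A_2$ when $[\sigma]<\infty$.

*Assumption* (B): There is a finite set $\mathcal Z$ outside which $\sigma>0$ and $\log\sigma=v_0+v_1$. The function $v_0$ has bounded variation on $\mathbb S^1$. The function $v_1$ is $C^1$ outside $\mathcal Z$, and $0\le t\,v_1'(z+t)\le C$ for $z\in\mathcal Z$ and small $t\neq0$.

As an average of indicators of arcs, $\sigma$ has total variation at most $2$. Hence (A) implies (B), with $\mathcal Z=\emptyset$, and it implies $[\sigma]\le1/\sigma_0$. Assumption (B) allows jumps, as well as zeros of power or logarithmic type with different behaviour on the two sides.

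## 3. Lower bounds

The first result makes no assumption on the censoring.

**Theorem 3.1.** *There is $c>0$, depending only on $\beta$ and $R$, such that for every censoring law*
$$\liminf_{n\to\infty}\frac{\mathcal R_n^{\rm det}}{\omega_n}\ \ge\ c\,\bar\sigma^{\frac{2\beta}{2\beta+1}}\,[\sigma]^{\frac1{2\beta+1}} .$$
*In particular, $\mathcal R_n^{\rm det}/\omega_n\to\infty$ if $\sigma\notin A_2$.*

The proof is in Section 6.3. Near the highest fitted frequency, the estimator acts as the Riesz projection in $\mathbb L^2(1/\sigma)$. This is the operator studied by Helson & Szegő (1960) and Hunt, Muckenhoupt & Wheeden (1973).

The function $\sigma$ has one-sided limits everywhere. The second result covers all selection rules.

**Theorem 3.2.** *Suppose that at some point exactly one of the two one-sided limits of $\sigma$ is zero. Then $\mathcal R_n^{\rm or}/\omega_n\to\infty$.*

The proof is in Section 6.4. The hypothesis holds whenever $L$ or $U$ is deterministic, that is, for ordinary right or left censoring wrapped around the circle. Indeed, if $U=0$, then $\sigma(x)=\mathbb P(0<L\le x)$ on $(0,2\pi)$, so $\sigma(0+)=0$ and $\sigma(0-)=1$.

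## 4. Upper bounds and exact exponents

### 4.1. MISE upper bound

We first extend Theorem 4.3 of CLP to weights that vanish.

**Theorem 4.1.** *Suppose (B) and $\sigma\in A_2$. For every bounded density $f$ and every $m\in\mathcal M_n$,*
$$\mathbb E\|\tilde f_m-f\|_2^2\le C_1\|f-f_m\|_2^2+C_2\frac{D_m}n,$$
*where $C_1$ depends only on $\sigma$, and $C_2$ only on $\sigma$ and a bound for $\|f\|_\infty$.*

The proof is in Section 6.6. Taking $m\asymp n^{1/(2\beta+1)}$ and using Theorem 3.1 gives a characterization.

**Corollary 4.2.** *Under (B), $\mathcal R_n^{\rm det}=O(\omega_n)$ if and only if $\sigma\in A_2$.*

We do not claim sufficiency without (B).

### 4.2. Exact exponents at a power zero

*Assumption* (Z): (B) holds, and for some $0\le b\le a$ we have $\sigma(x)\asymp x^a$ on $(0,\pi]$ and $\sigma(x)\asymp|x|^b$ on $[-\pi,0)$.

Define
$$\tau=\max(1,a),\qquad \gamma_k=a-\min(b,k)\quad(k=1,2),\qquad \rho(\gamma)=\frac{2\beta-\gamma}{2\beta-\gamma+\tau}.$$
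The next proposition serves as a benchmark. Its rates are the ones known in regression (Chesneau, 2007; Antoniadis et al., 2014).

**Proposition 4.3.** *If $\int1/\sigma\le K$, then $\mathcal R_n^*\le C(\beta,R,K)\,\omega_n$. Under (Z), $\mathcal R_n^*=n^{-\rho(0)+o(1)}$.*

**Theorem 4.4.** *Suppose (Z).*

1. *If $2\beta>1+\gamma_1$, then $\mathcal R_n^{\rm det}=n^{-\rho(\gamma_1)+o(1)}$.*
2. *If $2\beta>1+\gamma_2$, then $\mathcal R_n^{\rm sel}$ and $\mathcal R_n^{\rm or}$ both equal $n^{-\rho(\gamma_2)+o(1)}$. This exponent is attained by drawing $\hat m$ uniformly from $\{M,\dots,2M-1\}$, independently of the data, with $M=\lfloor n^{1/(2\beta-\gamma_2+\tau)}\rfloor$.*

The proofs are in Sections 6.7–6.9. In these ranges of $\beta$, a deterministic dimension reaches the minimax exponent exactly when $a=b\le1$. Some selection rule reaches it exactly when $a=b\le2$. The upper bounds use dimensions that depend on $\beta$. We determine neither the factors $n^{o(1)}$ nor the exponents for $2\beta\le1+\gamma_k$.

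## 5. Examples

Let $L$ and $-U$ take values in $(0,\pi)$, with distribution functions $(x/\pi)^a$ and $(x/\pi)^b$. For $b=0$ take $U=0$. Then (Z) holds. Table 1 lists some exponents.

| $(a,b)$ | Minimax | Best selection rule | Best deterministic $m$ |
|---|---|---|---|
| $(1/2,1/2)$ | $4/5$ | $4/5$ | $4/5$ |
| $(1/2,0)$ | $4/5$ | $7/9$ | $7/9$ |
| $(2,2)$ | $2/3$ | $2/3$ | $3/5$ |
| $(2,0)$ | $2/3$ | $1/2$ | $1/2$ |
| $(3,3)$ | $4/7$ | $1/2$ | $2/5$ |

*Table 1. Exponent $\rho$ of the risk $n^{-\rho+o(1)}$ for $\beta=2$.*

**Less censoring can hurt.** Let $0<a<1$ and $2\beta>1+a$. With the windows $[L,-L]$, the estimator attains $\omega_n$ by Theorem 4.1. Enlarge each window to $[L,0]$. Every angle seen before is still seen, and the minimax rate is still $\omega_n$. Yet even the oracle dimension now gives only $n^{-(2\beta-a)/(2\beta-a+1)+o(1)}$.

**Randomization can help.** A smooth $\sigma$ with one nondegenerate zero has $a=b=2$. For $\beta>1$, the best deterministic dimension has exponent $(2\beta-1)/(2\beta+1)$. A random dimension has the minimax exponent $\beta/(\beta+1)$.

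**The loss is already present under (A).** Let $J$ be an arc of length $\sigma_0\le1/2$. Let the window be $J$ with probability $\sigma_0$, and the complementary arc otherwise. Then $\int1/\sigma\le1+4\pi$, so $\mathcal R_n^*/\omega_n$ is bounded uniformly in $\sigma_0$. However, $[\sigma]\ge c/\sigma_0$, so $\liminf\mathcal R_n^{\rm det}/\omega_n\ge c\,\sigma_0^{-1/(2\beta+1)}$.

## 6. Proofs

### 6.1. Notation and tools

The constants $c,C$ may change from line to line. Write $\|g\|_\sigma^2=\int|g|^2\sigma$. Let $\vec\varphi$ be the vector of basis functions of $S_m$, so that $|\vec\varphi|^2=D_m/2\pi$. Let $G_m,\hat G_m$ be their Gram matrices for the weights $\sigma,\hat\sigma$, and let $\Pi_m,\hat\Pi_m$ be the corresponding weighted projections on $S_m$. Both matrices are a.s. invertible. Put
$$B_m=I-\Pi_m,\qquad \Lambda_m=\|G_m^{-1}\|_{op}.$$

The operator $P_{\ge k}$ keeps the modes $e^{ijx}$ with $j\ge k$, and $P_{\le k}$, $P_{>k}$ are defined similarly. The Hardy spaces are denoted by $H^p$. When $\log\sigma\in\mathbb L^1$, we let $\mathcal D\in H^\infty$ be the outer function with $|\mathcal D|^2=\sigma$ and $\mathcal D(0)>0$.

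We use four published results.

* **(T1)** If $\sigma\in A_2$, then $P_{\ge k}$ and the Hardy–Littlewood maximal operator $\mathfrak M$ are bounded on $\mathbb L^2(\sigma)$ and on $\mathbb L^2(1/\sigma)$. Moreover $1/\sigma\in\mathbb L^p$ for some $p>1$ (Muckenhoupt, 1972; Hunt et al., 1973).
* **(T2)** If a real function $g$ on $\mathbb S^1$ has total variation $V$, there is $\ell\in S_K$ with $\ell\ge g$ a.e. and $\int(\ell-g)\le CV/K$ (Vaaler, 1985).
* **(T3)** For independent centred vectors in a Hilbert space with $|Y_i|\le A$, and $q\ge2$, we have $(\mathbb E|\sum Y_i|^q)^{2/q}\le C_q(\sum\mathbb E|Y_i|^2+A^2)$. This follows from Rosenthal's inequality (Pinelis, 1994).
* **(T4)** For a class of sets with shatter coefficient $s(\cdot)$, each of the events $\sup_A(PA-P_nA)/\sqrt{PA}>\epsilon$ and $\sup_A(P_nA-PA)/\sqrt{P_nA}>\epsilon$ has probability at most $4s(2n)e^{-n\epsilon^2/4}$. This is due to Vapnik and Chervonenkis; see Boucheron, Bousquet & Lugosi (2005, Theorem 5.1).

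Following CLP, set $\nu_n(t)=n^{-1}\sum_i\big(\Delta_it(X_i)-\int_{[L_i,U_i]}tf\big)$. Then $\mathbb E|\nu_n(t)|^2\le n^{-1}\int|t|^2f\sigma$. The normal equations read
$$\int(\mathring f_m-f)\,t\,\hat\sigma=\nu_n(t),\qquad t\in S_m, \tag{6.1}$$
and they extend to complex $t$. Since $\|f\|_2^2\ge1/2\pi$,
$$\|\tilde f_m-f\|_2^2\ge\min\big(\|\mathring f_m-f\|_2^2,\ 1/2\pi\big), \tag{6.2}$$
and a loss below $1/2\pi$ implies $\tilde f_m=\mathring f_m$. If $n\ge2\|f\|_2$, truncation never increases the loss.

For i.i.d. centred vectors, $\mathbb E|\sum Y_i|^4\le n\mathbb E|Y|^4+3n^2(\mathbb E|Y|^2)^2$. Hence, if $\mathbb E|Y|^4\le Kn(\mathbb E|Y|^2)^2$, the Paley–Zygmund inequality gives
$$\mathbb P\Big(\big|\textstyle\sum Y_i\big|^2\ge\frac n2\,\mathbb E|Y|^2\Big)\ge\dfrac1{4(3+K)} . \tag{6.3}$$

Finally, if $\int g=0$ and $|g|_\beta\le c(\beta,R)$, then $1/2\pi+g$ belongs to $\mathcal F$ and is at least $1/4\pi$.

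### 6.2. Lemmas on the stochastic error

Let $\lambda=(\log n)^2/n$, and let $\Xi$ be the event that $(\hat\sigma-\sigma)^2\le\lambda(\sigma+\lambda)$ on all of $\mathbb S^1$. On $\Xi$ we have $|\hat\sigma-\sigma|\le\sigma/4+2\lambda$.

**Lemma 6.1.** *For every censoring law, $\mathbb P(\Xi^c)\le64\,n\,e^{-(\log n)^2/8}$.*

*Proof.* As $x$ goes round the circle, $2n$ arcs produce at most $8n$ membership patterns. Apply (T4) with $\epsilon^2=\lambda/2$. Outside an event of the stated probability, $(\hat\sigma-\sigma)^2\le\epsilon^2\max(\sigma,\hat\sigma)$. This implies $\hat\sigma\le2\sigma+\epsilon^2$, and hence $\Xi$. ∎

**Lemma 6.2.** *Suppose that $f$ is bounded and $\lambda\Lambda_m\le1/32$. Put $\xi_m=\mathring f_m-\hat\Pi_mf$. On $\Xi$,*
$$\tfrac12\|B_mf\|_2-\|\xi_m\|_2\le\|\mathring f_m-f\|_2\le\tfrac32\|B_mf\|_2+\|\xi_m\|_2 .$$
*Moreover $\mathbb E[\|\xi_m\|_2^2\mathbf 1_\Xi]\le2\|f\|_\infty\operatorname{tr}(G_m^{-1})/n$, and for $q\geq2$,*
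$$\big(\mathbb E[\|\xi_m\|_2^q\mathbf 1_\Xi]\big)^{2/q}\le C_q\Big(\frac{\|f\|_\infty\operatorname{tr}(G_m^{-1})}n+\frac{\Lambda_m^2D_m}{n^2}\Big).$$
*Finally, for every $m$,*
$$\operatorname{tr}(G_m^{-1})\le\frac{D_m}\pi\int\frac{dx}{\sigma(x)+1/\Lambda_m}. \tag{6.4}$$

*Proof.* On $\Xi$, every $t\in S_m$ satisfies $\int t^2\hat\sigma\ge\frac34\|t\|_\sigma^2-2\lambda\|t\|_2^2\ge\frac12\|t\|_\sigma^2$. Thus $\hat G_m\ge G_m/2$.

Let $r=B_mf$ and $t=\hat\Pi_mr=\hat\Pi_mf-\Pi_mf$. Since $\int rt\sigma=0$,
$$\tfrac12\|t\|_\sigma^2\le\int rt(\hat\sigma-\sigma)\le\sqrt\lambda\,\|r\|_2\big(\|t\|_\sigma^2+\lambda\|t\|_2^2\big)^{1/2}\le\sqrt{2\lambda}\,\|r\|_2\|t\|_\sigma .$$
Hence $\|t\|_2^2\le8\lambda\Lambda_m\|r\|_2^2\le\|r\|_2^2/4$, which proves the first claim.

Given the windows, the coefficient vector of $\xi_m$ is the centred sum of the independent vectors $n^{-1}\Delta_i\hat G_m^{-1}\vec\varphi(X_i)$. Their total variance is at most
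$$\frac1n\int|\hat G_m^{-1}\vec\varphi|^2f\hat\sigma\le\frac{\|f\|_\infty\operatorname{tr}(\hat G_m^{-1})}n .$$
On $\Xi$, each has norm at most $2\Lambda_m\sqrt{D_m}/n$. The moment bounds follow, using (T3).

For (6.4), let $(t_j)$ be an orthonormal basis of $S_m$ that diagonalizes $G_m$, and let $w=\sigma+1/\Lambda_m$. Then $2\|t_j\|_\sigma^2\ge\int t_j^2w\ge(\int t_j^2/w)^{-1}$. Sum the reciprocals and use $\sum t_j^2=D_m/2\pi$. ∎

**Lemma 6.3.** *Let $s=\int f\sigma$. Suppose $D_M\ge4\pi\|f\|_\infty$ and $ns\ge1$. With probability at least $p_0=1/268$,*
$$\|\mathring f_m-f\|_2^2\ge\frac{sD_M}{8\pi n}\quad\text{for all }m\ge M .$$

*Proof.* By (6.1), Bessel's inequality and $\hat\sigma\le1$, the left side is at least $\sum_{j\le2M}\nu_n(\varphi_j)^2=n^{-2}|\sum Y_i|^2$. Here $Y_i$ is $\Delta_i\vec\varphi(X_i)\in\mathbb R^{D_M}$, centred given its window. With $A=D_M/2\pi$, we have $\mathbb E|Y|^2\ge As-\int f^2\sigma\ge As/2$ and $\mathbb E|Y|^4\le16A^2s$. Apply (6.3) with $K=64$. ∎

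### 6.3. Proof of Theorem 3.1

Suppose that along a subsequence some $m=m_n$ has maximal risk at most $\kappa\omega_n$. We prove that $[\sigma]\le C\kappa^{2\beta+1}\bar\sigma^{-2\beta}$ with $C=C(\beta,R)$.

*Step 1: size of $m$.* Apply Lemma 6.3 and (6.2) to the uniform density. For a large universal $C_0$ and large $n$, they give
$$m\le M_n:=\lceil C_0\kappa\bar\sigma^{-1}n^{1/(2\beta+1)}\rceil .$$
Also $m\to\infty$, because $\mathcal F$ contains $1/2\pi+cm^{-\beta}\cos((m+1)x)$, whose distance to $S_m$ has order $m^{-\beta}$.

*Step 2: a limit problem.* Fix a polynomial $u\in H^2$ with $\|u\|_2=1$. Let
$$f^{(n)}=\frac1{2\pi}+2\epsilon_n\operatorname{Re}\big(e^{i(m+1)x}u\big),\qquad\epsilon_n=c_1M_n^{-\beta}.$$
For a suitable $c_1(\beta,R)$, this density lies in $\mathcal F$ for large $n$. By Markov's inequality, there is a realization of the sample under $f^{(n)}$ for which $\|\mathring f_m-f^{(n)}\|_2^2\le2\kappa\omega_n$ and
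$$\|\hat\sigma-\sigma\|_2^2+\sum_{j\ge1}2^{-j}\big|\nu_n(e^{-i(m+1-j)x})\big|^2\le\frac Cn .$$
For this realization put $r_n=\epsilon_n^{-1}e^{-i(m+1)x}(f^{(n)}-\mathring f_m)$. Then $P_{\ge0}r_n=u$ and
$$\|r_n\|_2^2\le K^2:=C\kappa^{2\beta+1}\bar\sigma^{-2\beta}.$$
Since $\epsilon_n\sqrt n\to\infty$, (6.1) gives $\int\hat\sigma r_ne^{ijx}\to0$ for each fixed $j\ge1$. A weak limit point $r$ of $(r_n)$ therefore satisfies
$$P_{\ge0}r=u,\qquad\sigma r\in H^2,\qquad\|r\|_2\le K\|u\|_2 . \tag{6.5}$$
By density and weak compactness, (6.5) has a solution for every $u\in H^2$.

*Step 3: the weighted Riesz inequality.* Take $u=1$. Then $\bar r$ is a nonzero element of $H^2$, so $r\ne0$ a.e. The function $\sigma|r|^2=(\sigma r)\bar r$ is real and lies in $H^1$, so it is constant. The constant is positive because $\bar\sigma>0$. Hence $1/\sigma\in\mathbb L^1$, the function $\mathcal D$ exists, and $1/\mathcal D\in H^2$.

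Now let $g\in\mathbb L^2$, and solve (6.5) with $u=P_{\ge0}g$. Then $\bar{\mathcal D}r=\sigma r/\mathcal D\in H^1\cap\mathbb L^2=H^2$, while $\bar{\mathcal D}(g-r)$ has only negative frequencies. Thus $\bar{\mathcal D}r=P_{\ge0}(\bar{\mathcal D}g)$. The bound $\|r\|_2\le K\|g\|_2$ says that $P_{\ge0}$ has norm at most $K$ on $\mathbb L^2(1/\sigma)$.

*Step 4: conclusion.* The remaining argument is classical. Let $\theta$ be the Blaschke factor vanishing at $z_0$, and let $k$ be the multiple of $(1-\bar z_0z)^{-1}$ with $\|k\|_2=1$. Then
$$P_{\ge0}F-\theta P_{\ge0}(\bar\theta F)=\langle F,k\rangle k .$$
Taking operator norms on $\mathbb L^2(1/\sigma)$ gives $\int|k|^2\sigma\cdot\int|k|^2/\sigma\le4K^2$. For each arc $I$, we can choose $z_0$ so that $|k|^2\ge c/|I|$ on $I$. Hence $[\sigma]\le CK^2$. ∎

### 6.4. Proof of Theorem 3.2

After a rotation and possibly a reflection, $\sigma(0+)=0<\sigma(0-)$. Suppose that $\mathcal R_n^{\rm or}=O(\omega_n)$ along a subsequence.

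Fix a nonzero $g\in C_c^\infty((-2,-1))$ with $\int g=0$. Let $M=\lceil n^{1/(2\beta+1)}\rceil$ and $M_0=\lceil\eta M\rceil$, with $\eta\in(0,1)$. For a small $c_1$ independent of $\eta$, the function
$$f^{(n)}(x)=\frac1{2\pi}+c_1M^{1/2-\beta}g(Mx)+c_1M_0^{-\beta}\cos(M_0x),\qquad|x|\le\pi,$$
belongs to $\mathcal F$ and is at least $1/4\pi$.

Let $\hat m$ minimize the loss under $f^{(n)}$. For some $\kappa$ independent of $\eta$, this loss is at most $\kappa\omega_n$ with probability at least $1-p_0/4$. If $\eta$ is small enough, this forces $\hat m\ge M_0$, because the Fourier coefficient of $f^{(n)}$ at $M_0$ has order $(\eta M)^{-\beta}$. Apply Lemma 6.3 at level $TM$, with $T$ a large integer. On the event of that lemma, the same loss bound forces $\hat m\le TM$.

For a Schwartz function $\theta$, put $t_\theta(x)=\sum_l\theta(M(x+2\pi l))$. Its $j$th Fourier coefficient is proportional to $\hat\theta(j/M)$. Choose $(\theta_j)$ so that the $\hat\theta_j\in C_c^\infty((-\eta,\eta))$ are dense in $\mathbb L^2(-\eta,\eta)$. Each $t_{\theta_j}$ has degree at most $M_0$, and $\|t_{\theta_j}\|_2^2\le C_j/M$.

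For large $n$, Markov's inequality provides a realization in $\Xi$ with loss at most $\kappa\omega_n$, with $M_0\le\hat m\le TM$, and with
$$\sum_j2^{-j}C_j^{-1}|\nu_n(t_{\theta_j})|^2\le\frac C{nM}.$$
For this realization define
$$r_n(s)=c_1^{-1}M^{\beta-1/2}\,(f^{(n)}-\mathring f_{\hat m})(s/M)\,\mathbf 1\{|s|\le\pi M\}.$$
This sequence is bounded in $\mathbb L^2(\mathbb R)$. Let $r$ be a weak limit point.

We have $t_\theta(s/M)\mathbf 1\{|s|\le\pi M\}\to\theta$ in $\mathbb L^2(\mathbb R)$. Also $\hat\sigma(s/M)\to\sigma(0-)\mathbf 1\{s<0\}$ boundedly, for $s\ne0$. Since $M^{\beta+1/2}\nu_n(t_{\theta_j})\to0$, (6.1) gives $\int_{-\infty}^0r\theta_j=0$ for all $j$. The Fourier transform of $r\mathbf 1_{(-\infty,0)}$ is thus a Hardy function that vanishes on $(-\eta,\eta)$. Therefore $r=0$ on $(-\infty,0)$.

On the other hand, $r_n-g$ is a rescaled element of $S_{TM}$. Testing it against $t_\theta$, with $\hat\theta$ supported outside $[-T,T]$, shows that $r-g$ has spectrum in $[-T,T]$. So $r-g$ is entire. It equals $-g$ on $(-\infty,0)$, which is impossible because $g$ is nonzero and compactly supported. ∎

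### 6.5. Lemmas on orthogonal polynomials

Assume (B). Let $q_N$ be the orthonormal polynomials in $z=e^{ix}$ for the measure $\sigma\,dx/2\pi$, with leading coefficients $k_N>0$. Let $q_N^*=z^N\bar q_N$ on the circle. We use the Christoffel–Darboux identities (Simon, 2005, Section 2.2):
$$\sum_{j<N}q_j(z)\overline{q_j(z')}=\frac{q_N^*(z)\overline{q_N^*(z')}-q_N(z)\overline{q_N(z')}}{1-z\bar z'},\qquad\sum_{j\le N}q_j(z)\overline{q_j(0)}=k_Nq_N^*(z).$$

Put $\Phi_m(x)=e^{-imx}q_{2m+1}(e^{ix})$. This function has degree $m+1$ and is $\sigma$-orthogonal to $S_m$. Hence the $\Phi_m$ are orthogonal in $\mathbb L^2(\sigma)$, with $\|\Phi_m\|_\sigma^2=2\pi$. The first identity, with $N=2m+1$, gives
$$\Pi_mg=\bar\Phi_mP_{\ge1}(\Phi_m\sigma g)-\Phi_mP_{\ge0}(\bar\Phi_m\sigma g). \tag{6.6}$$
For real $g$ and $x$ outside its support, this becomes
$$\Pi_mg(x)=-2\operatorname{Re}\big(\Phi_m(x)\,\mathcal C_m(x)\big),\qquad\mathcal C_m(x)=\frac1{2\pi}\int\frac{\bar\Phi_m(y)g(y)\sigma(y)}{1-e^{i(x-y)}}\,dy . \tag{6.7}$$

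**Lemma 6.4.** *Let $\delta_N=\|1-\mathcal Dq_N^*\|_2^2$. Under (B), $\delta_N\le C(\log N)^4/N$ for $N\ge2$. If also $\sigma\in A_2$, then $\delta_N\le C/N$.*

*Proof.* By the second identity, the projection of $1/\mathcal D$ in $\mathbb L^2(\sigma)$ on the polynomials of degree at most $N$ is $\mathcal D(0)k_Nq_N^*$. Hence $\mathcal D(0)k_N\le1$ and
$$\delta_N=4\pi\big(1-\mathcal D(0)k_N\big)\le4\pi\big(1-\mathcal D(0)^2k_N^2\big)=2\min_{\deg p\le N}\|1-\mathcal Dp\|_2^2 .$$
It suffices to exhibit a good polynomial $p$ for large $N$. Write $v=\log\sigma\le0$.

*First bound.* Let $J=\lceil\log^3N\rceil$ and $K=\lfloor N/J\rfloor$. Define $v^K$ by replacing $v$ with $0$ within distance $1/K$ of $\mathcal Z$. By (B), the supremum norm and the variation of $v^K$ are $O(\log K)$, and $\int(v^K-v)=O(K^{-1}\log K)$. By (T2), there is $\ell\in S_K$ with $\ell\ge v^K\ge v$ and $\int(\ell-v)\le CK^{-1}\log K$.

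Write $\ell=2\operatorname{Re}w$, where $w$ is a polynomial in $z$ with $w(0)$ real. Its $j$th coefficient is $O(\log K/(1+j))$, so $\|w\|_\infty\le C\log^2K$. The polynomial $p=\sum_{j\le J}(-w)^j/j!$ therefore has degree at most $N$ and satisfies $\|p-e^{-w}\|_\infty\le1/N$. Since $|\mathcal De^{-w}|\le1$,
$$\|1-\mathcal De^{-w}\|_2^2\le4\pi\big(1-\mathcal D(0)e^{-w(0)}\big)\le\int(\ell-v).$$
This proves the first bound.

*Second bound.* We claim that $\|v(\cdot+t)-v\|_2^2\le C|t|$. At distance more than $2|t|$ from $\mathcal Z$, this follows from (B). Near $\mathcal Z$, let $v_I$ be the mean of $v$ on an arc $I$. Jensen's inequality gives $\int_Ie^{\pm(v-v_I)}\le[\sigma]|I|$, so $\int_I(v-v_I)^2\le2[\sigma]|I|$. Applying this to arcs of length $6|t|$ centred on $\mathcal Z$ proves the claim.

Let $u=\bar{\mathcal D}/\mathcal D=e^{-i\tilde v}$, where $\tilde v$ is the conjugate function of $v$. Conjugation is an $\mathbb L^2$ contraction that commutes with translations. Thus $u$ satisfies the same bound as $v$, and Jackson's inequality gives $\|P_{>N}u\|_2^2\le C/N$.

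The integrable function $(P_{\le N}u)/\bar{\mathcal D}$ has spectrum in $(-\infty,N]$. So $p=P_{\ge0}\big((P_{\le N}u)/\bar{\mathcal D}\big)$ is a polynomial of degree at most $N$. By (T1),
$$\|1-\mathcal Dp\|_2=\big\|P_{\ge0}\big((P_{>N}u)/\bar{\mathcal D}\big)\big\|_\sigma\le C\|P_{>N}u\|_2 .\qquad∎$$

### 6.6. Proof of Theorem 4.1

We first show that $|q_N|^2\sigma\le C$ a.e. The passage from Lemma 6.4 to a pointwise bound follows an idea of Geronimus (1961).

Let $p$ have degree less than $2N$. Convolution with the de la Vallée Poussin kernel gives $|p(x)|\le C\,\mathfrak Mp(y)$ whenever $|x-y|\le1/N$. By (B), each $x\notin\mathcal Z$ is the endpoint of an arc of fixed length on which $\sigma\ge c\,\sigma(x)$. Integrating in $y$ and using (T1), we get
$$|p(x)|^2\sigma(x)\le CN\|p\|_\sigma^2 .$$
Equivalently, $\sigma(x)\sum_{j<2N}|q_j(x)|^2\le CN$. So $\sigma(x)|q_j(x)|^2\le C$ for some $j\in[N,2N)$. Apply the display to $p=q_N^*-q_j^*$, which has $\|p\|_\sigma^2\le C/N$ by Lemma 6.4. This proves the pointwise bound.

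Now (6.6) and (T1), applied on $\mathbb L^2(1/\sigma)$, give
$$\|\Pi_mg\|_2^2\le C\int|\Phi_m|^2\sigma g^2\le C\|g\|_2^2 .$$
Hence $\|B_mf\|_2=\|B_m(f-f_m)\|_2\le C\|f-f_m\|_2$.

Take the exponent $p>1$ from (T1). For $t\in S_m$ with $\|t\|_2=1$,
$$\|t\|_\sigma^{-2}\le\int t^2/\sigma\le\|1/\sigma\|_p\,\|t\|_\infty^{2/p}\le Cm^{1/p}.$$
Thus $\lambda\Lambda_m\le1/32$ for all $m\in\mathcal M_n$ once $n$ is large. By (6.4), $\operatorname{tr}(G_m^{-1})\le CD_m$, so Lemma 6.2 gives the required bound on $\Xi$. The loss never exceeds $(n+\|f\|_2)^2$. With Lemma 6.1, this handles $\Xi^c$, and it also handles the remaining small values of $n$. ∎

### 6.7. The bias at a power zero

Assume (Z). We write $x_m\preceq y_m$ if $x_m\le C_\epsilon m^\epsilon y_m$ for every $\epsilon>0$. For $t\in S_{2M}$, the bound $\|t\|_\infty^2\le D_{2M}\|t\|_2^2/2\pi$ gives
$$\|t\|_2^2\le2\int_{|x|>1/(8M)}t^2 . \tag{6.8}$$
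Since $\sigma\ge c|x|^a$, this and (6.4) yield
$$\Lambda_m\le Cm^a,\qquad\operatorname{tr}(G_m^{-1})\le Cm^\tau\log(2m). \tag{6.9}$$

**Proposition 6.5.** *Under (Z), the following hold.*

1. *Uniformly over real $g$ with $\|g\|_2\le1$, we have $\|B_mg\|_2^2\preceq m^{\gamma_1}$ and $M^{-1}\sum_{M\le m<2M}\|B_mg\|_2^2\preceq M^{\gamma_2}$.*
2. *$\sup_{|g|_\beta\le1}\|B_mg\|_2^2\succeq m^{\gamma_1-2\beta}$.*
3. *For each $\epsilon>0$, there are $c>0$ and a real $F$ with $|F|_\beta<\infty$ such that $\|B_mF\|_2^2\ge c\,m^{\gamma_2-2\beta-\epsilon}$ for all $m\ge1$.*

#### 6.7.1. Proof of part 1

Let $M\le m<2M$ and $d_i=2^i/(8M)$. Partition $[-\pi,\pi]$ into the $O(\log 2M)$ sets $E_0=\{|x|\le d_0\}$ and $E_i=\{d_{i-1}<|x|\le d_i\}$. On $E_i$ we have $\sigma\le Cd_i^b$, and also $\sigma\ge cd_i^a$ if $i\ge1$. By (6.8), it suffices to bound
$$T_{ij}(m)=\int_{E_i}|\Pi_m(g\mathbf 1_{E_j})|^2,\qquad i\ge1,\ j\ge0 .$$

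Suppose $j\le i+2$. Since $\Pi_m$ is a contraction of $\mathbb L^2(\sigma)$, we have $T_{ij}(m)\le Cd_i^{-a}d_j^b\le CM^{a-b}$. This suffices, because $a-b\le\gamma_k$.

Suppose $j\ge i+3$. Use (6.7) for $g\mathbf 1_{E_j}$. For $|x|\le d_i$, its denominator has modulus at least $cd_j$. Lemma 6.4 gives $\int_{E_l}|\Phi_m|^2\sigma\le2|E_l|+2\delta_{2m+1}\preceq d_l$ for every $l$. Hence
$$\int_{E_i}|\Phi_m|^2\preceq d_i^{1-a},\qquad\sup_{|x|\le d_i}|\mathcal C_m(x)|^2\preceq d_j^{b-1},$$
where the second bound uses the Cauchy–Schwarz inequality.

For the average over $m$, Bessel's inequality for $(\Phi_m)$ gives $\sum_m|\mathcal C_m(x)|^2\le Cd_j^{b-2}$ and $\sum_m|\mathcal C_m'(x)|^2\le Cd_j^{b-4}$ on $|x|\le d_i$. Therefore
$$\sum_m\sup_{|x|\le d_i}|\mathcal C_m|^2\le\sum_m\Big(2|\mathcal C_m(0)|^2+2d_i\int_{-d_i}^{d_i}|\mathcal C_m'|^2\Big)\le Cd_j^{b-2}.$$
Since $1/M\le8d_i$, we obtain
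$$T_{ij}(m)\preceq d_i^{1-a}d_j^{b-1},\qquad\frac1M\sum_{M\le m<2M}T_{ij}(m)\preceq d_i^{2-a}d_j^{b-2}.$$
Finally, $d_i^{k-a}d_j^{b-k}\le Cd_i^{\min(b,k)-a}\le CM^{\gamma_k}$ for $k=1,2$. ∎

#### 6.7.2. Proof of part 2

Fix $\epsilon\in(0,1)$. Let $h=h_m=m^{\epsilon-1}$, and let the scale $\ell$ be either $h$ or $1$. A quantity is called *negligible* if it is $O(m^{-A})$ for every $A$. For $\psi\in C_c^\infty((-2,2))$, the Fourier tail of $\psi(\cdot/\ell)$ beyond degree $m$ is negligible in supremum norm.

Put $\Psi_m=\sqrt\sigma\,\Phi_m$. We claim that, in $\mathbb L^1[-2,2]$,
$$|\Psi_m(\ell\,\cdot)|^2\to1\ \text{ in norm},\qquad\Psi_m(\ell\,\cdot)^2\to0\ \text{ weakly}. \tag{6.10}$$
Indeed, $\|\Psi_m-e^{i(m+1)x}\mathcal D/|\mathcal D|\|_2^2=\delta_{2m+1}=o(h)$. This proves the first statement. It also lets us replace $\Psi_m^2$ by $e^{2i(m+1)x}\mathcal D/\bar{\mathcal D}$ in the second.

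We may replace the latter function by $e^{2i(m+1)x}\mathcal D\,\overline{q_m^*}$, since the squared $\mathbb L^2$ error is $\delta_m=o(h)$. This last function has bounded $\mathbb L^2$ norm and spectrum in $(m,\infty)$. So its integral against $\psi(\cdot/\ell)$ is negligible. The first statement of (6.10) extends the conclusion from smooth to bounded test functions.

Now take a real $\psi\in C_c^\infty((-2,-1))$ and set
$$g=\psi(\cdot/\ell)\operatorname{Re}\Phi_m .$$
By (6.10), $\|g\|_2^2\le C\ell^{1-b}$. For $s\in[1,2]$, the integral in (6.7) is
$$\mathcal C_m(hs)=\frac1{4\pi}\int\frac{\ell\,\psi(t)}{1-e^{i(hs-\ell t)}}\big(|\Psi_m|^2+\bar\Psi_m^2\big)(\ell t)\,dt .$$
By (6.10) and equicontinuity, it converges uniformly in $s$ to
$$\mathcal C_\psi(s)=\frac i{4\pi}\int\frac{\psi(t)}{s-t}\,dt\quad(\ell=h),\qquad\mathcal C_\psi(s)=\frac1{4\pi}\int\frac{\psi(t)}{1-e^{-it}}\,dt\quad(\ell=1).$$
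Applying (6.10) at scale $h$, we obtain
$$\frac1h\int_h^{2h}(\Pi_mg)^2\sigma\ \longrightarrow\ 2\int_1^2|\mathcal C_\psi|^2 . \tag{6.11}$$

For $\ell=h$, the limit is positive for every $\psi\ne0$. Otherwise the Cauchy transform of $\psi$ would vanish off $[-2,-1]$ by analytic continuation, and all moments of $\psi$ would be zero. For $\ell=1$, the limit is positive if $\int\psi\ne0$, because $\operatorname{Re}\mathcal C_\psi=\int\psi/8\pi$.

On $[h,2h]$ we have $g=0$ and $\sigma\le Ch^a$. Thus $\|B_mg\|_2^2\ge ch^{1-a}$ for large $m$.

Define $p_\psi\in S_{2m+1}$ by replacing $\psi(\cdot/\ell)$ in $g$ with its projection on $S_m$. By (6.9), $\|\Phi_m\|_2$ and the norm of $B_m$ grow at most polynomially. So $p_\psi-g$ and $B_m(p_\psi-g)$ are negligible in $\mathbb L^2$, and
$$\|B_mp_\psi\|_2^2\ge ch^{1-a},\qquad\|p_\psi\|_2^2\le C\ell^{1-b}. \tag{6.12}$$
Also $|p_\psi|_\beta\le Cm^\beta\|p_\psi\|_2$. For the two choices of $\ell$, the ratio $h^{1-a}\ell^{b-1}$ equals $m^{(1-\epsilon)(a-b)}$ and $m^{(1-\epsilon)(a-1)}$. Since $\gamma_1=\max(a-b,a-1)$, part 2 follows. ∎

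#### 6.7.3. Proof of part 3

*Case $b\le2$.* Here $\gamma_2=a-b$. Use the preceding construction with $\ell=h$, and let $\psi$ range over a fixed space of finite dimension $d\ge2/\epsilon$. The quadratic forms in (6.11) converge to a positive definite form. So (6.12) holds uniformly on the unit sphere of that space. For large $m$, the $p_\psi$ therefore form a $d$-dimensional space $V_m$.

Fix $\chi\in C_c^\infty((-3,3))$ equal to $1$ on $[-2,2]$. For dyadic $M$, let $\chi_M=\chi(\cdot/h_M)$. If $M\le m<2M$, then $V_m\subset S_{4M}$ and $\chi_Mg=g$. Hence $\chi_Mp_\psi-g$ is negligible, and for large $m$,
$$\|B_m(\chi_Mp)\|_2\ge c\,h_m^{(b-a)/2}\|p\|_2,\qquad p\in V_m . \tag{6.13}$$

Let the $\Gamma_M$ be independent standard Gaussian vectors of $(S_{4M},\|\cdot\|_2)$, and set
$$F=\sum_{M\text{ dyadic}}M^{-\beta-\epsilon}\chi_M\Gamma_M .$$
Each basis function $\varphi_j$ of $S_{4M}$ satisfies $\|\chi_M\varphi_j\|_2^2+|\chi_M\varphi_j|_\beta^2\le CM^{2\beta}h_M$. The $M$th term of the series therefore has expected squared Sobolev norm $O(M^{-\epsilon})$. So the series converges a.s., and $|F|_\beta<\infty$.

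Fix a large $m\in[M,2M)$, and condition on everything except the component of $\Gamma_M$ in $V_m$. By (6.13), the values of this component for which
$$\|B_mF\|_2\le m^{-\beta-2\epsilon}h_m^{(b-a)/2}$$
form a set of diameter $O(m^{-\epsilon})$. Its Gaussian measure is $O(m^{-d\epsilon})=O(m^{-2})$. By the Borel–Cantelli lemma, almost every $F$ satisfies $\|B_mF\|_2^2\ge m^{\gamma_2-2\beta-(4+a)\epsilon}$ for all large $m$.

Such an $F$ is not a trigonometric polynomial, so $B_mF\ne0$ for the remaining $m$. As $\epsilon$ is arbitrary, this case is proved.

*Case $b>2$.* Here $\gamma_1=\gamma_2+1$. We use the choice of signs of Bang (1951), which Nazarov (1998) applied to coefficient problems.

View $B_m$ as an operator into $\mathbb L^2$ from the Hilbert space of real centred functions with norm $|\cdot|_\beta$. By part 2, there are unit vectors $e_m\in\mathbb L^2$ such that $u_m=B_m^*e_m$ satisfies $|u_m|_\beta^2\succeq m^{\gamma_1-2\beta}$. Part 1, applied to $g-g_M$, gives
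$$\sum_{M\le m<2M}\langle g,u_m\rangle_\beta^2\preceq M^{\gamma_1-2\beta}|g|_\beta^2 .$$
By duality, $|\sum_{M\le m<2M}c_mu_m|_\beta^2\preceq M^{\gamma_1-2\beta}\sum_{M\le m<2M} c_m^2$ for all real $c_m$.

Take $c_m=m^{(2\beta-\gamma_1-1-\epsilon)/2}$. The series $F=\sum_m\pm c_mu_m$ converges uniformly over the signs. By compactness, some choice of signs maximizes $|F|_\beta$. Flipping the $m$th sign cannot increase the norm, so $|\langle F,u_m\rangle_\beta|\ge c_m|u_m|_\beta^2$. Therefore
$$\|B_mF\|_2^2\ge c_m^2|u_m|_\beta^4\succeq m^{\gamma_2-2\beta-\epsilon}.$$
Since $\epsilon$ is arbitrary, part 3 follows. ∎

### 6.8. Proof of Theorem 4.4

Take $k=1$ for the first assertion and $k=2$ for the second. Put $\alpha=2\beta-\gamma_k>1$. By (6.9), uniformly for $m\le2n^{1/(\alpha+\tau)}$,
$$\lambda\Lambda_m\to0,\qquad\Lambda_m^2D_m/n\le Cm^\tau . \tag{6.14}$$

*Upper bounds.* Let $M=\lfloor n^{1/(\alpha+\tau)}\rfloor$. For $m\ge M$ we have $B_mf=B_m(f-f_M)$, and $\|f-f_M\|_2^2\le CM^{-2\beta}$. Take $m=M$ if $k=1$, and take $m$ uniform on $\{M,\dots,2M-1\}$ if $k=2$. Lemmas 6.1 and 6.2, (6.9) and Proposition 6.5(1) bound the maximal risk by
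$$n^{o(1)}\big(M^{-\alpha}+M^\tau/n\big)=n^{-\rho(\gamma_k)+o(1)} .$$

*Lower bounds.* Fix $\eta\in(0,1)$, and now let $M=\lfloor n^{(1-\eta)/(\alpha+\tau)}\rfloor$. Then $M^\tau/n\le n^{-\eta}M^{-\alpha}$. Let $f\in\mathcal F$ satisfy $f\ge1/4\pi$. We show that for large $n$, with probability at least some $c>0$ independent of $f$, both of the following hold:
$$\|\mathring f_m-f\|_2\ge\tfrac12\|B_mf\|_2-n^{-\eta/4}M^{-\alpha/2}\quad\text{for all }m\le M, \tag{6.15}$$
$$\|\mathring f_m-f\|_2^2\ge n^{-\eta}M^\tau/n\quad\text{for all }m\ge M. \tag{6.16}$$

By Lemma 6.2 with $q$ large, (6.9), (6.14) and a union bound, we have $\max_{m\le M}\|\xi_m\|_2^2\le n^{\eta/2}M^\tau/n$ with probability tending to one. Thus (6.15) holds with probability tending to one.

If $a\le1$, then (6.16) follows from Lemma 6.3. Suppose $a>1$. Let $h=M^{\epsilon-1}$, fix a nonzero $\psi\in C_c^\infty((1,2))$, and let $t$ be the projection of $\psi(\cdot/h)$ on $S_M$. These two functions differ by a negligible amount in supremum norm. The summands $Y_i$ of $n\nu_n(t)$ are bounded, and for large $n$,
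$$\mathbb EY^2\ge\int t^2f\sigma-\int|t|f\cdot\int|t|f\sigma\ge ch^{1+a}.$$
Since $\alpha>1$, we have $nh^{1+a}\ge1$. So (6.3) gives $\nu_n(t)^2\ge ch^{1+a}/n$ with probability at least $c$.

On $\Xi$, we have $\hat\sigma\le2\sigma+2\lambda\le Ch^a$ on $[h,2h]$, and so $\|t\hat\sigma\|_2^2\le Ch^{1+2a}$. By (6.1), for all $m\ge M$,
$$\|\mathring f_m-f\|_2^2\ge\frac{\nu_n(t)^2}{\|t\hat\sigma\|_2^2}\ge\frac{c\,M^{a(1-\epsilon)}}n .$$
This gives (6.16) when $\epsilon$ is small.

It remains to choose $f$. We want
$$\|B_mf\|_2^2\ge c\,m^{-\alpha-\eta/4}\ge c\,n^{-\eta/4}M^{-\alpha}\qquad(m\le M),$$
so that the first term dominates in (6.15). For $k=1$ and a given $m\le M$, Proposition 6.5(2) provides such an $f$, after centring, rescaling and adding $1/2\pi$. For $k=1$ and $m>M$, we use the uniform density. For $k=2$, Proposition 6.5(3) provides a single $f$ that works for all $m\le M$.

By (6.2), (6.15) and (6.16), the risk $\mathcal R_n^{\rm det}$ (for $k=1$) and the risk $\mathcal R_n^{\rm or}$ (for $k=2$) are at least
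$$c\,n^{-\eta}M^\tau/n\ge c\,n^{-\rho(\gamma_k)-2\eta}.$$
Let $\eta\to0$. ∎

### 6.9. Proof of Proposition 4.3

*Upper bounds.* Let $E$ be a set with $|E^c|\le\pi/D_m$, and let $Q=\int_E\vec\varphi\,\vec\varphi^{\,\top}$. Then $Q\ge I/2$. Consider the inverse probability weighted estimator with coefficient vector
$$Q^{-1}\frac1n\sum_{i:\,\Delta_i=1}\mathbf 1_E(X_i)\frac{\vec\varphi(X_i)}{\hat\sigma(X_i)} .$$
Given the windows, its mean is the $\mathbb L^2(E)$ projection of $f\mathbf 1\{\hat\sigma>0\}$ on $S_m$. This projection has norm at most $\sqrt2$ from $\mathbb L^2(E)$ to $\mathbb L^2(\mathbb S^1)$. The conditional variance is at most $CD_m\int_Ef\,\mathbf 1\{\hat\sigma>0\}/(n\hat\sigma)$.

The variable $N=n\hat\sigma(x)$ is binomial, so $\mathbb E(1+N)^{-1}\le1/(n\sigma(x))$. This bounds both $\mathbb P(N=0)$ and $\frac12\mathbb E[\mathbf 1\{N>0\}/N]$. The maximal risk is therefore at most
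$$C\Big(m^{-2\beta}+\frac{D_m}n\int_E\frac1\sigma\Big).$$
For the first assertion take $E=\mathbb S^1$. Under (Z), take $E=\{|x|>1/D_m\}$, for which $\int_E1/\sigma\le Cm^{\tau-1}\log(2m)$. Then optimize in $m$.

*Lower bound under (Z).* For $a\le1$, this is Theorem 3.1 of CLP. For $a>1$, let $h=n^{-1/(2\beta+a)}$ and $I=[h,2h]$. Put $g=ch^{\beta-1/2}\psi(\cdot/h)$, where $\psi\in C_c^\infty((1,2))$ is nonzero and has integral zero. Since $\int_{(U,L)}g=-\int_{[L,U]}g$,
$$\Big(\int_{(U,L)}g\Big)^2\le\|g\|_\infty^2\,|(U,L)|\,\big|I\cap[L,U]\big| .$$
For one observation, the $\chi^2$ divergence between the laws under $1/2\pi+g$ and $1/2\pi$ is therefore
$$2\pi\int g^2\sigma+2\pi\,\mathbb E\frac{(\int_{(U,L)}g)^2}{|(U,L)|}\le4\pi\|g\|_\infty^2\int_I\sigma\le\frac Cn .$$
The two-point method (Tsybakov, 2009, Theorem 2.2) gives $\mathcal R_n^*\ge c\|g\|_2^2\ge c\,n^{-\rho(0)}$. ∎
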